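\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\bb}{\bar b}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rise}{rise}
\DeclareMathOperator{\Def}{Def}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Par}{\mathsf{Par}}

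\title{The Time--Accuracy Frontier for Sampling from the\\ Continuous Random Energy Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest KL divergence with which an algorithm making $T$ queries can sample from the Gibbs measure of the continuous random energy model (CREM) on $\{0,1\}^N$. For every Lipschitz covariance function and every fixed temperature, we express it through a one-dimensional stochastic control problem, up to an additive $O(\ln N)$ and a polynomial factor in $T$.

Strictly between the static threshold $\beta_c$ and the algorithmic threshold $\beta_G$, we deduce that the optimal divergence is $(\kappa+o(1))N/(\ln T)^2$ for an explicit $\kappa>0$. This holds when $\ln N\ll\ln T\ll N^{1/3}$, and up to $\ln T\ll\sqrt{N/\ln N}$ for piecewise linear covariance functions. At these temperatures, polynomially many queries achieve order $N/\ln^2N$ and no better.

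We also prove the conjecture of Lee and Wu for every concave Lipschitz covariance function. For $\beta>\beta_c$ and $0\le\alpha\le\frac12$, explicit algorithms running in time $2^{\wt O(N^\alpha)}$ optimize, and sample in KL divergence, with error $o(N^{1-2\alpha})$.
\end{abstract}

\tableofcontents

\section{Introduction}

When a Gibbs measure cannot be sampled accurately in polynomial time, one would like to know how much accuracy a given amount of time buys. The continuous random energy model (CREM), introduced by Bovier and Kurkova \cite{BK04} following Derrida and Spohn \cite{DS88}, is a spin glass for which this can be asked about all algorithms, because its disorder is accessed through queries. Lee and Wu \cite{LW24} showed that at high temperature, polynomial time suffices for any inverse polynomial error in total variation (TV). Below the critical temperature, they asked for the Pareto frontier between running time and Kullback--Leibler (KL) divergence, and conjectured an achievable curve. In this paper we give a formula for the frontier and prove their conjecture, for Lipschitz covariance functions.

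\subsection{The continuous random energy model}

Let $\T_N=\bigcup_{n=0}^N\{0,1\}^n$ be the binary tree with root $\varnothing$. We write $|v|$ for the level of $v$ and $v|n$ for its ancestor at level $n$. Throughout, $\theta=\sqrt{2\ln2}$.

\begin{df}
Let $A:[0,1]\to[0,1]$ be non-decreasing and Lipschitz, with $A(0)=0$ and $A(1)=1$. Put $\sigma=\sqrt{A'}$ and $\sigma_n^2=N\big(A(\frac nN)-A(\frac{n-1}N)\big)$. The \textbf{disorder} is a family of independent standard normal \textbf{labels} $(\xi_v)_{v\ne\varnothing}$. The energies, Gibbs measure and free energy of the \textbf{CREM} at inverse temperature $\beta>0$ are
\[
X_v=\sum_{n=1}^{|v|}\sigma_n\xi_{v|n},\qquad
\mu(v)=\frac{e^{\beta X_v}}{Z}\quad(|v|=N),\qquad F_N=\E\ln Z,
\]
where $Z=\sum_{|v|=N}e^{\beta X_v}$. We set $b_n=\beta\sigma_n$ and $\bb=1+\max_nb_n$.
\end{df}

Let $\wh A$ be the concave hull of $A$. The static and algorithmic thresholds are
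\[
\beta_c=\frac{\theta}{\sqrt{\wh A'(0)}},\qquad
\beta_G=\frac{\theta}{\operatorname{ess\,sup}\{\sigma(t):A(t)\ne\wh A(t)\}},
\]
with $\beta_G=\infty$ for concave $A$. The samplers of \cite{LW24} work for $\beta<\min\{\beta_c,\beta_G\}$.

\begin{df}
An \textbf{algorithm} queries values $X_v$ at arbitrary vertices $v\in\T_N$, adaptively and with private randomness, and outputs a leaf $V$ that it has queried. Let $\wh\mu$ be the law of $V$ given the disorder. The \textbf{frontier} is
\[
D_N(T)=\inf\E\KL(\wh\mu\|\mu),
\]
where the infimum is over all algorithms making at most $T$ queries.
\end{df}

This is the model of \cite{ABM20,HM22,Ho23}. When we speak of \emph{time} instead of queries, we also count arithmetic operations on real numbers and coin flips.

\subsection{Main results}

For a real function $y$ of discrete or continuous time, let $\rise(y)=\sup_{s\le t}(y_t-y_s)$. We set $b_t=b_n$ for $t\in(n-1,n]$.

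\begin{df}
A \textbf{control} is a progressively measurable process $(u_t)_{t\le N}$ with $\E\int_0^Nu_t^2dt<\infty$, on some filtered probability space with a Brownian motion $B$. Its \textbf{score} and \textbf{reward} are
\[
S_t=\int_0^tu_s\,dB_s+\int_0^t\frac{u_s^2-\theta^2}2\,ds,\qquad
J(u)=\E\int_0^N\Big(b_tu_t+\frac{\theta^2-u_t^2}2\Big)dt .
\]
For $L\in[0,\infty]$, the control is \textbf{$L$-admissible} if almost surely $\sup_tS_t\le0$ and $\rise(S)\le L$. Let $\Phi_N(L)$ be the supremum of $J(u)$ over $L$-admissible controls.
\end{df}

Our main theorem says that a budget of $e^L$ queries amounts to the constraint $\rise(S)\le L$. It makes no assumption on the temperature or on the shape of $A$.

\begin{thm}[Formula for the frontier]\label{t:main}
There is an absolute constant $C$ such that the following hold for all $A$, all $\beta$ and all $N\ge C$.
\begin{enumerate}
\item Every algorithm making at most $e^L$ queries satisfies
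\[
\E\Big(F_N-\Phi_N(L+C\ln N)-\KL(\wh\mu\|\mu)\Big)_+\le C\bb\ln N .
\]
In particular, $D_N(e^L)\ge F_N-\Phi_N(L+C\ln N)-C\bb\ln N$.
\item If $L\ge C\ln N$, then $D_N(e^L)\le F_N-\Phi_N(L-C\ln N)+C\bb\ln N$.
\item We have $|F_N-\Phi_N(\infty)|\le C\bb\ln N$.
\end{enumerate}
\end{thm}

Next we evaluate the formula for $\beta<\beta_G$. Define
\[
\kappa=\frac{\pi^2\theta}{2}\int_{\{\beta\sigma>\theta\}}\beta\sigma(t)\,dt
+\frac{\pi^2\theta^2}{8}\,\big|\{t:\beta\sigma(t)=\theta\}\big| .
\]

\begin{thm}[Sharp trade-off]\label{t:sharp}
Fix $A$, $\beta<\beta_G$ and $\delta>0$. Let $R_N=\ln N$ if $A$ is piecewise linear with finitely many pieces, and $R_N=N^{1/3}$ otherwise. There is $C=C(A,\beta,\delta)$ such that for $N\ge C$ and all $L\ge C\ln N$,
\[
(\kappa-\delta)\frac N{L^2}-CR_N\ \le\ D_N(e^L)\ \le\ (\kappa+\delta)\frac N{L^2}+C\ln N .
\]
Hence, if $\ln N\ll\ln T\ll\sqrt{N/R_N}$, then
\[
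D_N(T)=(\kappa+o(1))\frac{N}{(\ln T)^2}.
\]
Moreover, if $C\ln N\le L\ll\sqrt{N/R_N}$, then every algorithm making at most $e^L$ queries has $\KL(\wh\mu\|\mu)\ge(\kappa-2\delta)N/L^2$ with probability tending to $1$.
\end{thm}

For $\beta_c<\beta<\beta_G$ we have $\kappa>0$. In this range, therefore, no algorithm with polynomially many queries achieves divergence $o(N/\ln^2N)$, while $O(N/\ln^2N)$ is achievable. For the branching random walk $A(x)=x$, the constant is $\pi^2\beta\beta_c/2$ when $\beta>\beta_c$ and $\pi^2\beta_c^2/8$ when $\beta=\beta_c$, so it jumps by a factor of four at the critical point.

The two theorems above count queries. The next one gives explicit algorithms, and proves both parts of \cite[Conjecture 5.1]{LW24} for Lipschitz $A$. Let $\OPT=\max_{|v|=N}X_v$.

\begin{thm}[The Lee--Wu conjecture]\label{t:conj}
Let $A$ be concave with $A'(0)<\infty$. Fix $\beta>\beta_c$, $0\le\alpha\le\frac12$ and $\ep>0$. There are algorithms running in time $\exp(O(N^\alpha\ln^2N))$ which, with probability tending to $1$,
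\begin{enumerate}
\item find a leaf $V$ with $X_V\ge\OPT-\ep N^{1-2\alpha}$;
\item sample from a distribution $\wh\mu$ with $\KL(\wh\mu\|\mu)\le\ep N^{1-2\alpha}$.
\end{enumerate}
\end{thm}

By Theorem~\ref{t:sharp}, the exponent $1-2\alpha$ for sampling is optimal for every such $A$ when $\alpha\le\frac13$, and for piecewise linear $A$ when $\alpha<\frac12$.

\begin{algorithm}[h!]
\caption{Guided particle sampler}\label{a:guided}
\begin{algorithmic}[1]
\State \textbf{Input:} a threshold $K\ge1$, and a rule that gives each visited vertex $v$ a score $s_v$.
\State Keep the root, with score $s_\varnothing=0$ and weight $W_\varnothing=1$.
\For{$n=1$ to $N$}
\For{each child $v$ of a vertex kept at level $n-1$}
\State Query $X_v$, generate $s_v$, and let $\wt W_v=W_{\Par(v)}\exp(s_v-s_{\Par(v)})$.
\State With probability $\min\{1,K\wt W_v\}$, keep $v$ with weight $W_v=\max\{\wt W_v,1/K\}$.
\EndFor
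\State If none or more than $N^{11}K$ were kept, \textbf{abort}: keep one of the children only, follow its leftmost path, and output the leaf reached.
\EndFor
\State \textbf{Output:} a kept leaf, chosen with probability proportional to its weight.
\end{algorithmic}
\end{algorithm}

We now describe the ideas. Given an algorithm, consider the law of the labels on the path to its output, and score a vertex at level $n$ by the log-likelihood ratio of this law minus $n\ln2$. An unexplored subtree contains a gain of $z$ in score with probability at most $e^{-z}$. So along the output of an algorithm with $T$ queries, the score cannot rise by much more than $\ln T$. Conversely, Algorithm~\ref{a:guided} reproduces any law whose score rises by at most $L$, using $N^{O(1)}e^L$ queries, once the law has been adjusted to keep its score low. Representing laws by drifts gives Theorem~\ref{t:main}.

The main difficulty in the upper bound of Theorem~\ref{t:sharp} is that $F_N$ can have a correction of order $N^{1/3}$ which depends on the fine structure of $A$. When $L\gg N^{1/3}$ this exceeds the accuracy we want. We therefore never compute $F_N$. Instead, we take an arbitrary control and confine it to a strip of width $L$ by a coupling whose cost does not depend on the control. The case $\alpha=\frac12$ of Theorem~\ref{t:conj} needs accuracy finer than $\ln N$. For it we use a separate maximum principle for the mean Gibbs trajectory.

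\subsection{Background and related works}

Addario-Berry and Maillard \cite{ABM20} found the threshold for optimizing the CREM to accuracy $o(N)$. Ho \cite{Ho23} proved that KL divergence $o(N)$ is achievable in polynomial time for $\beta\le\beta_G$ and takes exponential time for $\beta>\beta_G$. That paper also asks about accuracy $o(N^a)$ with $a<1$, which Theorem~\ref{t:sharp} rules out in polynomial time for $\beta_c<\beta<\beta_G$. For the branching random walk with $\beta>\beta_c$, Ho and Maillard \cite{HM22} showed that divergence $o(1)$ takes $e^{\Omega(\sqrt N)}$ queries. Our results concern the accuracies between these extremes.

For optimization, the closest work is that of Legrand and Maillard \cite{LM24}. They computed the second-order term in the output of beam search when $\sigma$ is smooth and positive, which gives the optimization part of Theorem~\ref{t:conj} for such $\sigma$ and $\alpha<\frac13$. The factor $\pi^2/(2L^2)$ in their result and in ours is the Brunet--Derrida correction \cite{BD97,BG10}. Pemantle \cite{Pem09} proved a lower bound with this scaling for all search algorithms on a tree with Bernoulli labels. For the $N^{1/3}$ correction to the maximum, see \cite{MZ16}.

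Several of our tools are borrowed. The use of the independence of unexplored subtrees in lower bounds comes from \cite{Pem09,ABM20}. There it is applied to energies, whereas we apply it to the algorithm's own likelihood ratio. Algorithm~\ref{a:guided} is an unbiased pruning scheme in the tradition of \cite{AV94,Gra97}, and we analyze it by size-biasing as in \cite{Lyo97}. The representation of entropy by a drift is due to F\"ollmer \cite{Fol85}. El Alaoui, Montanari and Sellke \cite{EMS21} used a different control problem to describe the leading-order energy reached by message passing in mean-field spin glasses.

\subsection{Notation}

We write $\Par(v)$ for the parent of $v$, $H$ for Shannon entropy, and $\gamma_n$ for the standard Gaussian measure on $\R^n$. For an inner vertex $w$, $\mu(w)$ is the mass of the leaves below $w$. We always take $N$ large. In Sections~\ref{s:formula} and~\ref{s:frontier}, constants $C$ are absolute unless stated otherwise, and the lemmas and propositions, like Theorem~\ref{t:main}, hold for any sequence $b_1,\dots,b_N\ge0$. This lets us apply them to parts of the tree.

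\subsection{Structure of the paper}

Section~\ref{s:formula} proves Theorem~\ref{t:main}. Section~\ref{s:frontier} analyzes the control problem and proves Theorem~\ref{t:sharp}. Section~\ref{s:explicit} proves Theorem~\ref{t:conj}. Appendix~\ref{s:calc} collects four elementary calculations.

\section{Algorithms and controls}\label{s:formula}

We first show that a control which nearly satisfies the constraints can be repaired cheaply (Section~\ref{s:repair}). We then pass from algorithms to controls (Section~\ref{s:lower}) and back (Section~\ref{s:upper}). Both directions use the identity
\begin{equation}\label{e:val}
\KL(\wh\mu\|\mu)=\ln Z-\val,\qquad\text{where }\ \val:=\sum_{|v|=N}\wh\mu(v)\beta X_v+H(\wh\mu).
\end{equation}

\subsection{Repairing a control}\label{s:repair}

Call a control \textbf{$(L,h)$-good} if $\E\int_0^Nu^2\le N^2$ and
\[
\Pj\big(\sup_tS_t>h\ \text{ or }\ \rise(S)>L\big)\le N^{-4}.
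\]
An $L$-admissible control is $(L,0)$-good, because $\E S_N\le0$ gives $\E\int u^2\le\theta^2N$. Replacing $(u,B)$ by $(|u|,\int\operatorname{sgn}(u)\,dB)$, with $\operatorname{sgn}(0)=1$, preserves $S$ and does not decrease $J$. So we may assume $u\ge0$ when convenient. Let $m=\lceil17\log_2N\rceil$.

\begin{lem}\label{l:repair}
Let $u$ be $(L,h)$-good, with $L\in[0,\infty]$ and $h\ge0$. There is a control $\wt u$, with score $\wt S$ and $0\le\wt u\le|u|$, such that:
\begin{enumerate}
\item Almost surely, $\wt u=0$ on $[0,m]$, $\wt S\le-17\ln N$ on $[m,N]$, $\rise(\wt S)\le L+C\ln N$ and $\int\wt u^2\le N^6$. In particular $\wt u$ is $(L+C\ln N)$-admissible.
\item $J(\wt u)\ge J(u)-C\bb(h+\ln N)$.
\item With probability at least $1-3N^{-4}$, $\wt S\ge S-h-C\ln N$ on $[0,N]$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume $u\ge0$. To \emph{switch off} a control at a stopping time is to set it to $0$ afterwards, so that its score decreases from then on. If this happens with probability at most $2N^{-4}$, then by Cauchy--Schwarz the reward drops by at most $\bb\,(2N^{-4}\cdot N\cdot N^2)^{1/2}\le\bb$. Switch off $u$ when $S$ reaches $h+1$, its rise reaches $L+1$, or $\int u^2$ reaches $N^6$. We may thus assume that these three values are never exceeded.

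Let $m_1=\lceil C_1\ln N\rceil\ge m$, with $C_1$ chosen below, and let $h'=h+1+m_1\ln2$. Define
\[
\wt u=0\ \text{ on }[0,m_1],\qquad \wt u=u\wedge\tfrac\theta2\ \text{ on }(m_1,\tau],\qquad \wt u=u\ \text{ on }(\tau,N],
\]
where $\tau$ is the first time $t\ge m_1$ with $S_t-\wt S_t=h'$, or $N$ if there is none. Then $S-\wt S\le h'$ throughout, so $\frac12\E\int(u^2-\wt u^2)\le h'$. Pointwise,
\[
u-\wt u\le\frac{u^2-\wt u^2}{\theta}+\frac\theta4\one_{t\le m_1}.
\]
Hence $J(u)-J(\wt u)\le\bb\,\E\int(u-\wt u)\le\bb\,(2h'/\theta+m_1)$.

On $(m_1,\tau]$ we have $\wt u\le\theta/2$, so Lemma~\ref{l:rise} applies to $\wt S$ on this interval with $\lambda=1$. Thus the rise of $\wt S$ there reaches $C_2\ln N$ with probability at most $N^{-4}$, for a constant $C_2$ independent of $C_1$. Switch off $\wt u$ if this happens. Choose $C_1$ so that $m_1\ln2\ge(C_2+17)\ln N$. Then $\wt S\le-17\ln N$ on $[m,\tau]$. After $\tau$, unless $\wt u$ was switched off, $\wt S=S-h'\le-m_1\ln2$. Finally, $\rise(\wt S)\le C_2\ln N+L+1$, and the bound in item 3 holds whenever no switch-off occurs.
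\end{proof}

\subsection{From algorithms to controls}\label{s:lower}

Fix an algorithm making at most $T$ queries, and an event $E$ of positive probability determined by the disorder. Let $Q$ be the law of $(\xi_{V|1},\dots,\xi_{V|N})$ given $E$. By a union bound over leaves, $Q$ has a density $q_N\le2^N/\Pj(E)$ with respect to $\gamma_N$. Let $q_n$ be the density of the first $n$ coordinates, and put $s_n=\ln q_n-n\ln2$.

\begin{lem}\label{l:necessary}
For every $z>0$,
\[
Q\big(\max_ns_n>z\big)\le\frac{e^{-z}}{\Pj(E)},\qquad Q\big(\rise(s)>z\big)\le\frac{NTe^{-z}}{\Pj(E)} .
\]
\end{lem}

\begin{proof}
Let $s_v$ be $s_{|v|}$ evaluated at the labels on the path to $v$. For an inner vertex $w$, let $E_w$ be the event that $s_w>-\infty$ and some descendant $v$ of $w$ has $s_v-s_w>z$. Work under the unconditioned measure, and fix the private randomness and all labels that are not strictly below $w$. If $s_w>-\infty$, then
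\[
n\mapsto\sum_{v\text{ below }w,\ |v|=n}e^{s_v-s_w}
\]
is a non-negative martingale started at $1$. So $E_w$ has conditional probability at most $e^{-z}$. Taking $w=\varnothing$ gives the first bound.

Call $w$ \emph{touched} if the algorithm queries $w$ or a descendant of $w$. Before the first such query, no answer involves a label below $w$. Whether $w$ is touched is therefore determined by the variables we fixed, and
\[
\Pj(w\text{ touched},\,E_w)\le e^{-z}\,\Pj(w\text{ touched}).
\]
At most $NT$ inner vertices are touched, and they include all ancestors of $V$. Summing over $w$ gives the second bound.
\end{proof}

\begin{prop}\label{p:lower}
Every algorithm making at most $T$ queries satisfies
\[
\E\big(\val-\Phi_N(\ln T+C\ln N)\big)_+\le C\bb\ln N .
\]
\end{prop}

\begin{proof}
It suffices to bound $\E[(\val-\Phi_N(\ln T+C\ln N))\one_E]$ for every event $E$ determined by the disorder. If $\Pj(E)<N^{-2}$, use Cauchy--Schwarz together with $\val\le\ln Z$, $\Phi_N\ge0$ and $\|\ln Z\|_2\le C\bb N$. Assume now that $\Pj(E)\ge N^{-2}$, and define $Q$ as above.

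The law of (disorder, $V$) given $E$ has relative entropy
\[
\ln\frac1{\Pj(E)}+N\ln2-\E[H(\wh\mu)\mid E]
\]
with respect to the law of the disorder and an independent uniform leaf. By data processing, this is at least $\KL(Q\|\gamma_N)$. Therefore
\begin{equation}\label{e:dpi}
\E[\val\mid E]\le\E[\beta X_V\mid E]+N\ln2-\KL(Q\|\gamma_N)+2\ln N .
\end{equation}

On Wiener space with coordinate process $\omega$, tilt the measure by $q_N(\omega_1-\omega_0,\dots,\omega_N-\omega_{N-1})$, and let $M_t$ be the density up to time $t$. By F\"ollmer's theorem (\cite{Fol85}; see \cite[Theorem 2]{Leh13} and its proof), under the tilted measure there are a Brownian motion $B$ and an adapted process $u$ with
\[
\omega_t=B_t+\int_0^tu,\qquad \ln M_t=\int_0^tu\,dB+\frac12\int_0^tu^2,\qquad \frac12\E\int_0^Nu^2=\KL(Q\|\gamma_N).
\]
So the right side of \eqref{e:dpi} equals $J(u)+2\ln N$, and $\E\int u^2\le\theta^2N+4\ln N$.

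The score $S_t=\ln M_t-t\ln2$ equals $s_n$ at integer times. Rounding the earlier of two times down and the later one up gives
\[
\sup S\le\max_ns_n+\rise(-\ln M)+\ln2,\qquad \rise(S)\le\rise(s)+2\rise(-\ln M)+2\ln2 .
\]
Lemma~\ref{l:rise} applies to $-\ln M$ with $\lambda=1$. Together with Lemma~\ref{l:necessary}, it shows that $u$ is $(\ln T+C\ln N,\,C\ln N)$-good. Lemma~\ref{l:repair} then gives $J(u)\le\Phi_N(\ln T+C\ln N)+C\bb\ln N$, with a larger $C$ that does not depend on $E$.
\end{proof}

\subsection{From controls to algorithms}\label{s:upper}

\begin{df}
A \textbf{guide} is the law $P$ of a process $(\xi_n,s_n)_{1\le n\le N}$, with $s_0=0$, such that each $\xi_n$ is standard normal and independent of the past, and $2^ne^{s_n}$ is a martingale. Its \textbf{target} is the probability measure $Q=2^Ne^{s_N}P$.
\end{df}

A guide supplies the scores in Algorithm~\ref{a:guided}. Using fresh randomness, draw $s_v$ from the conditional law of $s_{|v|}$ given $\xi_v$ and the labels and scores of the ancestors of $v$. At levels with $\sigma_n=0$ the algorithm cannot see the labels and draws them itself, which can only increase $\E H(\wh\mu)$.

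\begin{prop}\label{p:sampler}
Suppose that a guide has $s_n=-n\ln2$ for $n\le m$, that $\E_Q(\sum b_n\xi_n)^2\le\bb^2N^4$, and that
\begin{equation}\label{e:guide}
Q\big(\rise(s)\le L,\text{ and }s_n\le-17\ln N\text{ for all }n\ge m\big)\ge1-N^{-8}.
\end{equation}
Let $J=\E_Q[\sum b_n\xi_n-s_N]$, and run Algorithm~\ref{a:guided} with $K\ge2N^{17}e^L$. Then the labels and scores along the output have a law within $4N^{-8}$ of $Q$ in TV, and
\begin{align}
\E\,\val&\ge J-C\bb,\label{e:ach}\\
\E\ln\sum_{v\text{ kept leaf}}e^{\beta X_v}&\ge J-\E_Q\big(-\min_ns_n-\ln K\big)_+-C\bb .\label{e:kept}
\end{align}
The same holds, with the same parameters, on a tree of depth less than $N$.
\end{prop}

\begin{proof}
First ignore the abort rule. Set $W_v=0$ for vertices that are not kept, and let $W=\sum_{|v|=N}W_v$. Pruning is unbiased, so the mean of $W_v$ given all labels and scores is $e^{s_v}$. In particular each level has expected total weight $1$, and so at most $K$ kept vertices in expectation. The size limit is thus exceeded with probability at most $N^{-10}$. By induction, a kept vertex has weight
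\begin{equation}\label{e:weight}
\ln W_v=s_v+\big(-\min_{i\le|v|}s_{v|i}-\ln K\big)_+ .
\end{equation}

Let $\omega$ collect all labels, scores and pruning coins. Define the \emph{planted law} of $(\omega,V)$ by $\wt\Pj(d\omega,v)=W_v\,\Pj(d\omega)$. Under it, the labels and scores along $V$ have law $Q$.

\emph{The total weight concentrates.} For $n\ge m$, let $W^{(n)}$ be the total weight of the vertices $v$ at level $n$ such that $W_{v|i}\le N^{-17}$ for all $m\le i\le n$. Nothing is pruned up to level $m$, so $W^{(m)}=1$. (On a tree of depth less than $m$, the output is uniform and there is nothing to prove.) The process $W^{(n)}$ is a supermartingale, and \eqref{e:guide} and \eqref{e:weight} give $\E W^{(N)}\ge1-N^{-8}$. So its compensator and $W-W^{(N)}$ both have mean at most $N^{-8}$. Given the earlier levels, $W^{(n)}$ is a sum of independent variables in $[0,N^{-17}]$. Its martingale part therefore has variance at most $N\cdot N^{-17}$. Altogether,
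\[
\E|W-1|\le3N^{-8}.
\]
It follows that the true law of $(\omega,V)$, with the abort rule, is within $4N^{-8}$ of $\wt\Pj$ in TV. This proves the first claim.

\emph{Energy and entropy.} The second moment of $\beta X_V$ is at most $\bb^2N^4$ under both laws, so its means differ by at most $\bb$. By Lemma~\ref{l:entropy}, conditional entropies of $V$ under the two laws differ by at most $1$. We may therefore compute under $\wt\Pj$. Given all labels and scores, $V=v$ with probability $e^{s_v}/\Sigma$, where $\Sigma=\sum_{|v|=N}e^{s_v}$. The conditional entropy is
\[
-\E_Qs_N+\E[\Sigma\ln\Sigma]\ge-\E_Qs_N,
\]
because $\E\Sigma=1$. Conditioning on the disorder alone gives at least as much entropy, and \eqref{e:ach} follows.

In the same way, the planted entropy of $V$ given $\omega$ is at least $-\wt\E\ln W_V$. Under the true law, $V$ is a kept leaf, so the Gibbs variational principle gives
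\[
\E\ln\sum_{v\text{ kept leaf}}e^{\beta X_v}\ge\E\beta X_V+H(V\mid\omega).
\]
Now \eqref{e:weight} gives \eqref{e:kept}.
\end{proof}

Every control $\wt u$ produced by Lemma~\ref{l:repair} defines a guide. Put $\xi_n=B_n-B_{n-1}+\int_{n-1}^n\wt u$ and $s_n=\wt S_n$, and let $P$ be the law of this process under $2^{-N}e^{-\wt S_N}\Pj$. Since $\int\wt u^2$ is bounded, Girsanov's theorem shows that $P$ is a guide. Its target is the law of the process under $\Pj$. The hypotheses of Proposition~\ref{p:sampler} hold with $L+C\ln N$ in place of $L$, and $J=J(\wt u)$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Repair a nearly optimal $L'$-admissible control and run Algorithm~\ref{a:guided} with the resulting guide. This uses at most $2N^{12}K\le N^Ce^{L'}$ queries, and $\E\,\val\ge\Phi_N(L')-C\bb\ln N$. With \eqref{e:val}, this proves item 2.

Taking $L'=K=\infty$, so that nothing is pruned, gives $F_N\ge\Phi_N(\infty)-C\bb\ln N$. The exact Gibbs sampler has $\val=\ln Z$, so Proposition~\ref{p:lower} gives $\E(\ln Z-\Phi_N(\infty))_+\le C\bb\ln N$. These two bounds prove item 3. They also give
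\[
\E(F_N-\ln Z)_+=\E(\ln Z-F_N)_+\le C\bb\ln N .
\]
Item 1 follows from this and Proposition~\ref{p:lower}, since $F_N-\Phi_N-\KL=(F_N-\ln Z)+(\val-\Phi_N)$.
\end{proof}

\section{The frontier below the algorithmic threshold}\label{s:frontier}

We rewrite the reward as an explicit main term minus a deficit (Section~\ref{s:deficit}). We bound the deficit of every $L$-admissible control from below (Section~\ref{s:deflower}), and then show that any control can be confined at a matching cost (Section~\ref{s:confine}).

\subsection{The deficit and the test functions}\label{s:deficit}

Let $\rho_n=\max\{1,b_n/\theta\}$ and $\rho_{N+1}=1$. In this section we assume that
\begin{equation}\tag{M}\label{e:M}
\nu_n:=\rho_n-\rho_{n+1}\ge0\qquad\text{for all }n\le N .
\end{equation}
Then the levels with $b_n>\theta$ are $1,\dots,n_*$ for some $n_*\ge0$.

Condition \eqref{e:M} holds when $\beta<\beta_G$. On each component of $\{A\ne\wh A\}$ we have $\beta\sigma\le\theta\beta/\beta_G$, and the slope of $\wh A$ is an average of $A'$, so $\beta^2\wh A'<\theta^2$ there. Elsewhere $A'=\wh A'$ almost everywhere. Hence there are $0\le t_1\le t_2\le1$ such that, up to null sets,
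\begin{equation}\label{e:shape}
\beta\sigma>\theta\text{ is non-increasing on }(0,t_1),\quad \beta\sigma=\theta\text{ on }(t_1,t_2),\quad \beta\sigma<\theta\text{ on }(t_2,1).
\end{equation}
This implies \eqref{e:M}. Moreover $t_1>0$ if $\beta>\beta_c$.

Let $f(b)=(b^2+\theta^2)/2$ for $b\le\theta$, and $f(b)=\theta b$ for $b\ge\theta$. With $\rho=\max\{1,b/\theta\}$, expanding the square gives
\[
bu+\frac{\theta^2-u^2}2=f(b)-\frac\rho2(u-b\wedge\theta)^2+(\rho-1)\frac{u^2-\theta^2}2 .
\]
Integrating and summing by parts, we find that the \textbf{deficit} of a control is
\begin{equation}\label{e:def}
\Def(u):=\sum_{n=1}^Nf(b_n)-J(u)=\E\int_0^N\frac{\rho_t}2(u_t-b_t\wedge\theta)^2dt+\sum_{n=1}^{n_*}\nu_n\,\E[-S_n].
\end{equation}

For $r\in[0,\frac12]$ and large $L$, define $\eta_r=\eta_r(L)\in(0,\theta/4)$ by
\begin{equation}\label{e:eta}
\int_{\theta/2}^{(1+r)\theta-2\eta_r}\frac{y\,dy}{(y-\theta)^2+2\eta_ry}=L .
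\end{equation}
Let $\varphi_r$ solve
\begin{equation}\label{e:ode}
\varphi'=\frac{(\varphi-\theta)^2}{\varphi}+2\eta,\qquad\varphi(0)=\frac\theta2
\end{equation}
on $[0,L]$ with $\eta=\eta_r$. It increases to $\varphi_r(L)=(1+r)\theta-2\eta_r$. Extend it continuously by constants outside $[0,L]$, and set
\[
U_r(x)=\int_0^x\frac{\theta-2\eta_r-\varphi_r(y)}\theta\,dy,\qquad\text{so that }\ U_r'(L)=-r .
\]
Let $\psi$ solve \eqref{e:ode} on $[0,\infty)$ with $\eta=0$, and let $\Psi(x)=\int_0^x(\theta-\psi)/\theta$. Then $\psi<\theta$, so $\Psi\ge0$.

When the control equals $v$, the process $-S$ has generator
\[
\cA_vU=\frac{\theta^2-v^2}2U'+\frac{v^2}2U'' .
\]
Lemma~\ref{l:test} gives the following facts. For all real $v$,
\begin{align}
\cA_vU_r&\ge\frac{(v-\theta)^2}2-\theta\eta_r-\frac{\theta(v-\varphi_r)^2}{2\varphi_r},\quad\text{with equality on }[0,L],\label{e:AU}\\
\cA_v\Psi&=\frac{(v-\theta)^2}2-\frac{\theta(v-\psi)^2}{2\psi}.\label{e:APsi}
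\end{align}
Also $|U_r|\le C\ln L$ on $[0,L]$, $U_r\le C\ln L$ on $\R$, and as $L\to\infty$,
\begin{equation}\label{e:asym}
\eta_r\sim\frac{\pi^2\theta}{2L^2}\quad\text{for fixed }r>0,\qquad\eta_0\sim\frac{\pi^2\theta}{8L^2}.
\end{equation}
These functions are piecewise $C^2$ and have bounded Lipschitz derivatives. So It\^o's formula applies, and the stochastic integrals below have mean zero.

\subsection{Lower bound on the deficit}\label{s:deflower}

\begin{prop}\label{p:deflower}
Assume \eqref{e:M}. Let $0<r\le\frac12$ and $C\le L\le N^2$, and let $I$ be an interval of levels on which $b_n=\theta$. Every $L$-admissible control satisfies
\[
\Def(u)\ge\eta_r\sum_{n:\,(1-r)b_n\ge\theta}b_n+\theta\eta_0|I|-C\bb\ln N .
\]
\end{prop}

\begin{proof}
Let $\ell_t=(-\min_{s\le t}S_s-L)_+$ and $c_t=-S_t-\ell_t$. Admissibility gives $0\le c_t\le L$, and $\ell$ increases only when $c=L$. Since $-S\ge\ell$, \eqref{e:def} gives
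\[
\Def(u)\ge\E\int_0^N\Big[\frac{\rho_t}2(u_t-b_t\wedge\theta)^2dt+(\rho_t-1)\,d\ell_t\Big].
\]
By It\^o's formula and the equality in \eqref{e:AU}, up to a martingale,
\begin{equation}\label{e:verify}
dU_r(c_t)\le\Big(\frac{(u_t-\theta)^2}2-\theta\eta_r\Big)dt+r\,d\ell_t .
\end{equation}
The levels with $(1-r)b_n\ge\theta$ form an initial interval, on which $\rho r\le\rho-1$ and $\rho\theta=b$. Multiply \eqref{e:verify} by $\rho$ and integrate over this interval. Its contribution to the deficit is at least $\eta_r\sum b_n+\E\int\rho\,dU_r(c)$. As $\rho$ is monotone, summation by parts bounds the last term below by $-2\rho_1\sup_{[0,L]}|U_r|$. On $I$, use \eqref{e:verify} with $r=0$. The remaining levels contribute a non-negative amount.
\end{proof}

\subsection{Confining a control to a strip}\label{s:confine}

\begin{prop}\label{p:confine}
Assume \eqref{e:M}. Fix $\ep\in(0,\theta]$, let $C\le L\le N$, and let $N_\ep$ be the number of levels with $\theta-\ep\le b_n\le\theta$. For every $\infty$-admissible control $u$ there is an $(L+C_\ep\ln N,\,C_\ep\ln N)$-good control $u'$ such that
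\[
\Def(u')\le\Def(u)+\eta_{1/2}\sum_{n\le n_*}b_n+\theta\eta_0N_\ep+C\bb\ln N .
\]
With probability at least $1-N^{-4}$, its score satisfies $S'\ge-L-C\ln N$ on $[0,n_*]$. There is also such a control for which the bound holds with $\bb L$ in place of $\Def(u)$.
\end{prop}

\begin{proof}
Assume $u\ge0$, and put $x=-S\ge0$.

\emph{Step 1: the coupling on $[0,n_*]$.} Write $\varphi,U,\eta$ for $\varphi_{1/2},U_{1/2},\eta_{1/2}$, and let $\chi(y)=\min\{1,y_+\}$. Define $x'=-S'$ by $x'_0=0$ and
\[
dx'=\frac{\theta^2-u'^2}2\,dt-u'\,dB,\qquad u'=\varphi(x')+\chi(x'-x)\big(u-\varphi(x')\big)_+ .
\]
Thus $u'$ follows the feedback $\varphi$, except that it copies large values of $u$ when $x'$ is above $x$. Written against the semimartingales $\int(1+u^2)dt$ and $\int\sqrt{1+u^2}\,dB$, this equation has bounded coefficients that are Lipschitz in $x'$, so it has a unique solution. Note that $\theta/2\le u'\le\max\{u,3\theta/2\}$, so $\E\int u'^2\le CN$.

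The drift condition of Lemma~\ref{l:rise} holds in the following three situations.
\begin{itemize}
\item Where $x'-x>1$, we have $u'\ge u$. The condition for $x'-x$ with $\lambda=1$ reads $u(u-u')\le0$.
\item Where $x'>L$, we have $u'\ge\varphi(L)\ge\sqrt2\,\theta$. This is the condition for $x'$ with $\lambda=\frac12$.
\item Where $x'<0$, we have $x'<x$, so $u'=\theta/2$. This gives the condition for $-x'$ with $\lambda=1$.
\end{itemize}
Hence each of
\begin{equation}\label{e:three}
\sup(x'-x),\qquad \sup x'-L,\qquad\sup(-x')
\end{equation}
is at most $C\ln N$, both in expectation and with probability at least $1-N^{-6}$.

\emph{Step 2: the cost on $[0,n_*]$.} We have $\varphi\ge\psi$ on $[0,L]$ by comparison of the differential equations, and $\varphi>\theta>\psi$ beyond $L$. We claim that
\begin{equation}\label{e:key}
\frac{(u'-\varphi(x'))^2}{\varphi(x')}\le\frac{(u-\psi(x))^2}{\psi(x)} .
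\end{equation}
If $x'\le x$, the left side vanishes. If $x'>x$, then $\varphi(x')\ge\psi(x)$ and $0\le u'-\varphi(x')\le(u-\psi(x))_+$. This proves the claim. By \eqref{e:AU}, \eqref{e:APsi} and \eqref{e:key},
\[
\frac{(u'-\theta)^2}2-\frac{(u-\theta)^2}2\le\theta\eta+\cA_{u'}U(x')-\cA_u\Psi(x).
\]
The process $\Xi=U(x')-\Psi(x)$ starts at $0$ and never exceeds $C\ln L$. Therefore
\[
\int_0^{n_*}\rho\,d\Xi=\sum_{n\le n_*}\nu_n\Xi_n+\Xi_{n_*}\le C\rho_1\ln L,
\]
and It\^o's formula gives
\[
\E\int_0^{n_*}\frac\rho2\big[(u'-\theta)^2-(u-\theta)^2\big]dt\le\eta\sum_{n\le n_*}b_n+C\bb\ln L .
\]
The other term in \eqref{e:def} changes by $\sum\nu_n\E(x'_n-x_n)\le C\bb\ln N$.

\emph{Step 3: the remaining levels.} Call a level $n>n_*$ \emph{near-critical} if $b_n\ge\theta-\ep$. Start a process $c$ at $c_{n_*}=x'_{n_*}\wedge L$. On near-critical levels, let
\[
dc=\frac{\theta^2-\varphi_0(c)^2}2\,dt-\varphi_0(c)\,dB-d\ell,\qquad u'=b\wedge\varphi_0(c),
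\]
where the non-decreasing process $\ell$ reflects $c$ downward at $L$. On the other levels, hold $c$ constant and let $u'=b$, which adds nothing to the deficit.

On near-critical levels, $(u'-b)^2\le(\varphi_0(c)-\theta)^2$. Apply \eqref{e:AU} with $r=0$ and $v=\varphi_0(c)$, and recall that $U_0'(L)=0$. These levels add at most
\[
\theta\eta_0N_\ep+\E U_0(c_N)-\E U_0(c_{n_*})\le\theta\eta_0N_\ep+C\ln N
\]
to the deficit, where we used $U_0(c)\ge\min\{c,0\}$ and the bound on \eqref{e:three}. This proves the inequality for $\Def(u')$.

\emph{Step 4: the constraints.} On $[n_*,N]$ we have $dS'=-dc-d\ell+dy$, where
\[
dy=\begin{cases}\frac12(u'^2-\varphi_0(c)^2)\,dt+(u'-\varphi_0(c))\,dB&\text{on near-critical levels},\\[2pt] \frac12(b^2-\theta^2)\,dt+b\,dB&\text{on the other levels}.\end{cases}
\]
Since $0\le u'\le\varphi_0(c)$ in the first case and $b\le\theta-\ep$ in the second, Lemma~\ref{l:rise} applies to $y$ with $\lambda=\ep/\theta$. As in Step 1, it also shows that $c\ge\min\{c_{n_*},0\}-C\ln N$ with probability at least $1-N^{-6}$. Set $c=x'$ on $[0,n_*)$. The only possible jump of $c$ is downward, so
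\[
S'_t-S'_s\le c_s-c_t+\rise(y)\qquad(s\le t).
\]
We have $c_0=0$. With probability at least $1-N^{-4}$, we have $-C\ln N\le c\le L+C\ln N$ throughout and $\rise(y)\le C_\ep\ln N$. So $u'$ is good with the stated parameters.

For the last statement, repeat the construction with $\chi\equiv0$, so that $u$ plays no role. Then \eqref{e:AU} gives $(u'-\theta)^2/2\le\theta\eta+\cA_{u'}U(x')$ directly, and $\sum\nu_n\E x'_n\le\bb(L+C\ln N)$.
\end{proof}

\begin{cor}\label{c:free}
Under \eqref{e:M}, for every depth $N\ge1$,
\[
F_N\ge\sum_{n=1}^Nf(b_n)-C\bb N^{1/3}.
\]
If $\sigma_1\ge\dots\ge\sigma_N$, then $\E\max_{|v|=N}X_v\ge\theta\sum_n\sigma_n-C\sigma_1N^{1/3}$.
\end{cor}

\begin{proof}
Use the last statement of Proposition~\ref{p:confine} with $L=N^{1/3}$ and $\ep=\theta$, followed by Lemma~\ref{l:repair} and Theorem~\ref{t:main}(3). Bounded $N$ are covered by $F_N\ge N\ln2$. For the maximum, use $f(b)\ge\theta b$, divide by $\beta$ and let $\beta\to\infty$.
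\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Constants now depend on $A$, $\beta$ and $\delta$. For $L>N$ the budget allows exact sampling and the bounds are trivial, so assume $L\le N$. By Lebesgue's differentiation theorem, $\sigma_{\lceil tN\rceil}\to\sigma(t)$ for almost every $t$. With \eqref{e:shape}, this gives
\[
\lim_{N}\frac1N\sum_{n\le n_*}b_n=\lim_{r\downarrow0}\liminf_N\frac1N\sum_{(1-r)b_n\ge\theta}b_n=\int_0^{t_1}\beta\sigma,
\qquad\lim_{\ep\downarrow0}\limsup_N\frac{N_\ep}N=t_2-t_1 .
\]
There is also an interval of $(t_2-t_1)N-O(1)$ levels with $b_n=\theta$.

Choose $r$ and $\ep$ small. Then take the constant in the theorem so large that changing $L$ by $C_\ep\ln N$ has a negligible relative effect. Proposition~\ref{p:deflower}, Proposition~\ref{p:confine} followed by Lemma~\ref{l:repair}, and \eqref{e:asym} give
\begin{align*}
\Phi_N(L+C_0\ln N)&\le\sum_nf(b_n)-(\kappa-\delta)N/L^2+C\ln N,\\
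\Phi_N(L-C_0\ln N)&\ge\Phi_N(\infty)-(\kappa+\delta)N/L^2-C\ln N,
\end{align*}
where $C_0$ is the constant of Theorem~\ref{t:main}. The second line and Theorem~\ref{t:main}(2),(3) give the upper bound. The first line and Theorem~\ref{t:main}(1) give the lower bound, in expectation and, by Markov's inequality, in probability, once we know that
\[
F_N\ge\sum_nf(b_n)-CR_N.
\]

For $R_N=N^{1/3}$, this is Corollary~\ref{c:free}. Suppose $A$ is piecewise linear. By Jensen's inequality, the free energy is superadditive over consecutive blocks of levels. So it suffices to treat a block of $d$ levels with constant $b$. If $b\ge\theta$, use the fact that a binary branching random walk with standard normal steps has expected maximum $\theta d-\frac3{2\theta}\ln d+O(1)$ \cite{ABR09}. If $b<\theta$, the control $u\equiv b$ has zero deficit and is $(C\ln d,C\ln d)$-good by Lemma~\ref{l:rise}. Then Lemma~\ref{l:repair} and Theorem~\ref{t:main}(3) apply.
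\end{proof}

\section{Explicit algorithms}\label{s:explicit}

In this section $A$ is concave, so $\sigma_1\ge\dots\ge\sigma_N$. We fix $\beta_0>\beta_c$ and allow any $\beta\in[\beta_0,N^2]$, so that optimization becomes a special case of sampling. Constants may depend on $A$ and $\beta_0$. Note that $n_*\ge N/C$. Section~\ref{s:beam} treats $\alpha<\frac12$, and Sections~\ref{s:path} and~\ref{s:end} treat $\alpha=\frac12$.

\subsection{A two-phase sampler}\label{s:beam}

The control in Proposition~\ref{p:confine} is built from an optimizer that we do not know. On the first $n_*$ levels, however, beam search does at least as well.

\begin{algorithm}[h!]
\caption{Two-phase sampler}\label{a:two}
\begin{algorithmic}[1]
\State \textbf{Input:} $L$ with $\ln^2N\le L\le\sqrt N\ln^2N$. Let $\Lambda=11\theta\ln N$.
\State For levels $1,\dots,n_*$, keep the (at most) $N^Ce^L$ children of kept vertices with the largest energies.
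\State Choose a kept vertex $w$ at level $n_*$ with probability proportional to $e^{\beta X_w}$.
\State For $k\ge1$, let $g_k=\min\{\theta,\Lambda/(\sqrt k\wedge L)\}$ and $u_k=b_{n_*+k}\wedge(\theta-g_k)$.
\State \textbf{Output:} the result of Algorithm~\ref{a:guided} on the subtree of $w$, with $K=2N^{17}e^L$ and scores $s_k=\sum_{j\le k}(u_j\xi_j-u_j^2/2-\ln2)$, where $\xi_1,\xi_2,\dots$ are the labels on the path from $w$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{p:two}
Algorithm~\ref{a:two} runs in time $N^{O(1)}e^L$, and
\[
\E\KL(\wh\mu\|\mu)\le C\bb\Big(\frac{N\ln^2N}{L^2}+\ln^3N\Big).
\]
\end{prop}

\begin{proof}
The running time is clear. The subtree of $w$ is independent of the first phase. By the chain rule for entropy, $\E\,\val$ is therefore the sum of $\E\ln\sum_{w\text{ kept}}e^{\beta X_w}$ and the expected value of the second phase. Let $F^*$ be the free energy of the first $n_*$ levels. By Jensen's inequality, $F_N\le F^*+\sum_{n>n_*}f(b_n)$. We compare the two terms separately.

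\emph{First phase.} On the tree of depth $n_*$, apply Proposition~\ref{p:confine} to a nearly optimal $\infty$-admissible control, and then apply Lemma~\ref{l:repair}. By Theorem~\ref{t:main}(3), the resulting control has
\[
J(\wt u)\ge F^*-C\bb(N/L^2+\ln N).
\]
It satisfies $\min\wt S\ge-L-C\ln N$ with probability at least $1-CN^{-4}$, and $\|\min\wt S\|_2\le CN$ by Doob's inequality. So for $K=N^Ce^L$, the middle term in \eqref{e:kept} is at most $1$. Thus Algorithm~\ref{a:guided} keeps at most $N^Ce^L$ vertices per level, for a larger $C$, and achieves
\[
\E\ln\sum_{w\text{ kept}}e^{\beta X_w}\ge F^*-C\bb(N/L^2+\ln N).
\]

Beam search of the same width achieves this bound too, by the monotone coupling used in \cite{BG10}. At each level, give the same labels to the children of the $k$th best kept vertex in the two algorithms. This is a valid coupling, since neither algorithm looks below the current level. By induction, for every $k$, the $k$th largest energy kept by beam search is at least the $k$th largest kept by Algorithm~\ref{a:guided}.

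\emph{Second phase.} We check \eqref{e:guide}. Under the target, the increments of $s$ are independent Gaussians, with mean at most $-\theta g_k/2$ and variance at most $\theta^2$. For $k\le\Lambda^2/\theta^2$ we have $u_k=0$ and $s_k=-k\ln2$. For larger $k$, the mean of $s_k$ is at most $-\theta\Lambda\sqrt k/2$, so $s_k\le-\Lambda^2/4$ except with probability $e^{-\Lambda^2/32}$. Since $g_k\ge\Lambda/L$, we have $\E_Qe^{\lambda(s_j-s_i)}\le1$ for $\lambda=\Lambda/(\theta L)$ and $i<j$. Hence $Q(s_j-s_i>L)\le N^{-11}$, and a union bound gives \eqref{e:guide}.

By \eqref{e:ach}, the expected value of this phase is at least
\[
\sum_{n>n_*}f(b_n)-\frac12\sum_kg_k^2-C .
\]
Finally, $\sum_kg_k^2\le\Lambda^2(1+\ln N+N/L^2)$.
\end{proof}

\subsection{The Gibbs trajectory}\label{s:path}

For the endpoint $\alpha=\frac12$ we need to locate the path of a true Gibbs sample. Let
\[
s^*_v=\sum_{k\le|v|}\Big((b_k\wedge\theta)\,\xi_{v|k}-\frac{(b_k\wedge\theta)^2}2-\ln2\Big).
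\]
Call a leaf $v$ \textbf{$L$-regular} if $s^*_{v|n}\ge-L$ for all $n\le n_*$, and $s^*_{v|j}-s^*_{v|i}\le L$ for all $n_*\le i<j\le N$.

\begin{lem}\label{l:regular}
For $L=C\sqrt N\ln^{3/2}N$ with $C$ large, $\E\,\mu(v\text{ is not $L$-regular})\le N^{-10}$.
\end{lem}

\begin{proof}
Draw the disorder, and then draw $V\sim\mu$. Given $V=v$, the disorder has density proportional to $\exp(\beta X_v-\ln Z)$ with respect to a standard Gaussian measure. The exponent is concave, so this law satisfies the same concentration inequality for Lipschitz functions as the standard Gaussian \cite[Section 2.3]{Led01}. By symmetry, the law of the labels along $V$ does not depend on $v$. So with $\bar u_n=\E\xi_{V|n}$, for every $a\in\R^N\setminus\{0\}$ and $z>0$,
\begin{equation}\label{e:subg}
\Pj\Big(\sum_na_n(\xi_{V|n}-\bar u_n)\ge z|a|\Big)\le e^{-z^2/2}.
\end{equation}
Gaussian integration by parts gives
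\[
\bar u_n=b_n(1-p_n),\qquad p_n=\E\sum_{|w|=n}\mu(w)^2 .
\]
The sequence $p_n$ is non-increasing; put $p_{N+1}=0$. After level $n_*$, the increments of $s^*$ along $V$ have non-positive mean, because $\bar u_n\le b_n\le\theta$. Up to level $n_*$, we have $s^*_{V|n}=\theta\sum_{k\le n}(\xi_{V|k}-\theta)$. By \eqref{e:subg}, it is therefore enough to prove
\begin{equation}\label{e:goal}
\sum_{k\le n}(\theta-\bar u_k)\le C\sqrt N\ln^{3/2}N\qquad(n\le n_*).
\end{equation}
Let $\Gamma=C_1\sqrt{N\ln N}$ with $C_1$ large, fix $i<n_*$, and set $d(i,n)=\sum_{k=i+1}^n\sigma_k(\theta-\bar u_k)$.

\emph{Step 1: two samples rarely separate far below the maximum.} We claim that for $i<n\le N$,
\begin{equation}\label{e:split}
d(i,n)\ge\sigma_{i+1}\Gamma\quad\Longrightarrow\quad p_n-p_{n+1}\le N^{-5}.
\end{equation}
Assume the hypothesis, and let $x=\theta\sum_{k=i+1}^n\sigma_k-\sigma_{i+1}\Gamma/2$. By \eqref{e:subg}, $X_{V|n}-X_{V|i}<x$ with probability at least $1-N^{-6}$.

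Let $m'=\lceil6\log_2N\rceil$ and $R=2^{m'}$. The hypothesis forces $n-i\ge\Gamma/\theta>m'$. Fix a vertex $y$ at level $i$. Below each of its $R$ descendants at level $i+m'$, consider the maximum of $X_w-X_y$ over vertices $w$ at level $n$. By Corollary~\ref{c:free}, this maximum has mean at least $x+\sigma_{i+1}\Gamma/4$. It is a $\sigma_{i+1}\sqrt N$-Lipschitz function of the labels. So the event $E_y$ that one of these $R$ maxima is below $x$ has probability at most $N^{-6}$.

The event $E_y$ is decreasing in the labels below $y$, while $\mu(y)$ is increasing in them. By Harris's inequality,
\[
\Pj(E_{V|i})=\sum_{|y|=i}\E[\mu(y)\one_{E_y}]\le N^{-6}.
\]
Rank the vertices at level $n$ by decreasing energy. We have shown that $V|n$ has rank at most $R$ with probability at most $2N^{-6}$.

Let $n<N$. For $|w|=n$ and $j\in\{0,1\}$, let $Z_{wj}$ be the sum of $e^{\beta(X_v-X_w)}$ over the leaves $v$ in the subtree of $wj$. These variables are i.i.d.\ and independent of the first $n$ levels. If $w$ has rank $k$, then
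\[
\mu(wj)\le\frac{Z_{wj}}{\sum_{w'\text{ of rank}\le k}Z_{w'j}} .
\]
Given the first $n$ levels, the right sides for $j=0,1$ are independent with mean $1/k$. Hence
\[
p_n-p_{n+1}=2\,\E\sum_{|w|=n}\mu(w0)\mu(w1)\le2N^{-6}+2\sum_{k>R}k^{-2}\le N^{-5}.
\]
For $n=N$, use instead that a leaf of rank $k$ has mass at most $1/k$. This proves \eqref{e:split}.

\emph{Step 2: a maximum principle.} We claim that
\begin{equation}\label{e:max}
d(i,n)\le\sigma_{i+1}(\Gamma+4)\qquad(i<n\le n_*).
\end{equation}
We may suppose that there is a first $j\in(i,n]$ with $d(i,j)\ge\sigma_{i+1}(\Gamma+1)$. Then $\bar u_j<\theta$ and $d(i,j)\le\sigma_{i+1}(\Gamma+1+\theta)$.

Suppose the hypothesis of \eqref{e:split} holds at levels $j,\dots,l$, where $l<N$. Then for $j<k\le l+1$ we have $p_k\ge p_j-N^{-4}$. Since $b_k\le b_j\le CN^2$,
\[
\bar u_k\le b_j(1-p_j+N^{-4})\le\theta+1/N .
\]
So $d(i,l+1)\ge d(i,j)-\sigma_{i+1}\ge\sigma_{i+1}\Gamma$. By induction, the hypothesis holds at all levels from $j$ to $N$, and summing \eqref{e:split} gives $p_j\le N^{-4}$. But then $\bar u_k\ge\theta(1-N^{-4})$ for $j\le k\le n_*$. Thus $d(i,n)\le d(i,j)+\sigma_{i+1}$, which proves \eqref{e:max}.

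\emph{Step 3.} With the convention $1/\sigma_0=0$, summation by parts and \eqref{e:max} give
\[
\sum_{k\le n}(\theta-\bar u_k)=\sum_{i=0}^{n-1}\Big(\frac1{\sigma_{i+1}}-\frac1{\sigma_i}\Big)d(i,n)\le(\Gamma+4)\Big(1+\ln\frac{\sigma_1}{\sigma_n}\Big).
\]
For $n\le n_*$ we have $\sigma_n>\theta/\beta\ge\theta N^{-2}$, and \eqref{e:goal} follows.
\end{proof}

\subsection{Sampling with vanishing error}\label{s:end}

\begin{prop}\label{p:end}
There is an algorithm running in time $\exp(O(\sqrt N\ln^{3/2}N))$ with $\E\KL(\wh\mu\|\mu)\le CN^{-2}$.
\end{prop}

\begin{proof}
Take $L$ from Lemma~\ref{l:regular}, and let $K=e^{4L}$. Explore the first $n_*$ levels, discarding each vertex with $s^*_v<-L$ together with its descendants. Let $\cG$ be the set of vertices that remain at level $n_*$. Give each $w\in\cG$ the weight $\bar W_w=e^{\beta X_w}/\sum_{y\in\cG}e^{\beta X_y}$. Starting from these weights, run Algorithm~\ref{a:guided} on the remaining levels with scores $s^*$. Use its abort rule at all levels.

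Since $\E\sum_{|v|=n}e^{s^*_v}=1$, each of the first $n_*$ levels retains at most $e^L$ vertices in expectation. Each later level retains at most $K$ in expectation. So the size limit is exceeded with probability at most $N^{-10}$. The running time is $N^{O(1)}K$.

Fix the disorder with $\cG\ne\emptyset$, and ignore the size limit. For $v$ below $w\in\cG$, the mean of $W_v$ is $\bar W_v=\bar W_we^{s^*_v-s^*_w}$. Let $W$ and $\bar W$ be the sums of $W_v$ and $\bar W_v$ over the leaves. Then $\mu'(v)=\bar W_v/\bar W$ is $\mu$ conditioned to pass through $\cG$, and
\[
\TV(\wh\mu,\mu')\le\E\big[\,|W/\bar W-1|\ \big|\ \xi\,\big].
\]
Let $\delta$ be the $\mu$-mass of the leaves that are not $L$-regular, and let $W_{\rm reg}$ be the total weight of the regular leaves. Both $\TV(\mu,\mu')$ and the $\mu'$-mass of the irregular leaves are at most $\delta$. Therefore
\begin{equation}\label{e:tv}
\TV(\wh\mu,\mu)\le3\delta+\frac{\sqrt{\Var(W_{\rm reg}\mid\xi)}}{\bar W}.
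\end{equation}
If $\cG=\emptyset$, then $\delta=1$ and the first term alone is a bound.

To bound the variance, let $G_y$ be the sum of $e^{s^*_v-s^*_y}$ over those leaves $v$ in the subtree of $y$ for which $s^*-s^*_y\le L$ along the path from $y$ to $v$. Reveal the pruning coins level by level. They are independent, and the coin at $y$ gives $W_y$ conditional variance at most $\wt W_y/K$. Summing the martingale increments,
\[
\Var(W_{\rm reg}\mid\xi)\le\frac1K\sum_{|y|>n_*}\bar W_yG_y^2 .
\]
The variable $G_y$ is independent of $\bar W_y$. Grouping pairs of leaves by their last common ancestor $z$ gives
\[
\E G_y^2\le\sum_{z}\E\big[e^{2(s^*_z-s^*_y)}\one_{s^*_z-s^*_y\le L}\big]\le(N+1)e^L .
\]
So $\E\Var(W_{\rm reg}\mid\xi)\le N(N+1)e^{-3L}$.

For the denominator, let $\wh Z^w$ be the partition function below $w$, divided by its mean. By concavity, $\ln\bar W\ge\sum_{w\in\cG}\bar W_w\ln\wh Z^w$. Given the first $n_*$ levels, the right side has mean at least $-CN^{1/3}$ by Corollary~\ref{c:free}, and it is a $\theta\sqrt N$-Lipschitz function of the labels. So $\bar W\ge e^{-L}$ except with probability $N^{-10}$.

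Now \eqref{e:tv} and Lemma~\ref{l:regular} give $\E\TV(\wh\mu,\mu)\le CN^{-10}$. Since $\|\max_v\ln(1/\mu(v))\|_2\le C\bb N\le CN^3$, Lemma~\ref{l:kltv} and Cauchy--Schwarz finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conj}]
For $\alpha<\frac12$, use Proposition~\ref{p:two} with $L=N^\alpha\ln^2N$. For $\alpha=\frac12$, use Proposition~\ref{p:end}. In both cases,
\[
\E\KL(\wh\mu\|\mu)\le\bb\cdot o(N^{1-2\alpha})
\]
uniformly in $\beta\in[\beta_0,N^2]$. For fixed $\beta$, Markov's inequality gives the sampling statement.

For optimization, run the same algorithms at $\beta=N^2$. By \eqref{e:val} and $\ln Z\ge\beta\,\OPT$,
\[
\E[\OPT-X_V]\le\frac{\E\KL(\wh\mu\|\mu)+N\ln2}{\beta}=o(N^{1-2\alpha}).
\]
Markov's inequality applies again.
\end{proof}

\section{Conclusion}

For the CREM, a query budget acts as a single constraint on the law of the output path: its score cannot rise by more than the logarithm of the budget. This led to a formula for the frontier at all temperatures, to its sharp asymptotics below $\beta_G$ in the stated range of budgets, and to the conjecture of Lee and Wu for Lipschitz covariance functions.

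Several questions remain. When $A$ is strictly concave and $\ln T$ is of order $N^{1/3}$ or larger, Theorem~\ref{t:main} still describes the frontier, but we have not evaluated the control problem, and the upper bound in Theorem~\ref{t:sharp} may not be tight there. For polynomial budgets we obtain the order $N/\ln^2N$ but not its constant, because Theorem~\ref{t:main} loses a polynomial factor in $T$. Finally, we have not treated concave covariance functions with $A'(0)=\infty$.

\appendix
\section{Calculations}\label{s:calc}

\begin{lem}\label{l:rise}
Let $dy=p\,dt+q\,dB$ on $[0,N]$, with $\E\int(|p|+q^2)\le N^3$, and let $1/N\le\lambda\le1$.
\begin{enumerate}
\item If $p+\lambda q^2/2\le0$, then $\rise(y)\le C\lambda^{-1}\ln N$ in expectation and with probability at least $1-N^{-6}$.
\item If $p+\lambda q^2/2\le0$ whenever $y>a$, the same bounds hold for $\sup y-\max\{a,y_0\}$.
\end{enumerate}
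\end{lem}

\begin{proof}
For item 1, assume $y_0=0$. Let $\ell_t=-\min_{s\le t}y_s$ and $R=y+\ell$. Let $\tau$ be the first time that $R$ reaches $z$, capped at $N$. Since $\ell$ grows only when $R=0$, It\^o's formula gives $\E e^{\lambda R_\tau}\le1+\lambda\E\ell_\tau$. Also $\E\ell_\tau=\E R_\tau-\E y_\tau\le z+N^3$. Thus
\[
\Pj(\rise(y)\ge z)\le(1+z+N^3)e^{-\lambda z},
\]
which gives both bounds. For item 2, note that $\sup y\le\max\{a,y_0\}+\rise\big(\int\one_{y>a}\,dy\big)$.
\end{proof}

\begin{lem}\label{l:test}
For large $L$, equation \eqref{e:eta} has a unique solution, and \eqref{e:AU}, \eqref{e:APsi} and \eqref{e:asym} hold. Moreover $|U_r|\le C\ln L$ on $[0,L]$, and $U_r\le C\ln L$ on $\R$.
\end{lem}

\begin{proof}
The integral in \eqref{e:eta} is continuous and decreasing in $\eta$. Substituting $y=\theta+\sqrt{2\eta\theta}\,z$ shows that, as $\eta\to0$, it is asymptotic to $\sqrt{\theta/(2\eta)}\int dz/(1+z^2)$. The range of integration is $\R$ if $r>0$, and $(-\infty,0)$ if $r=0$. This gives existence, uniqueness and \eqref{e:asym}.

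For any $\varphi>0$ and any $U$ with $U'=(\theta-2\eta-\varphi)/\theta$, comparing the coefficients of $1$, $v$ and $v^2$ gives
\[
\cA_vU=\frac{(v-\theta)^2}2-\theta\eta-\frac{\theta(v-\varphi)^2}{2\varphi}+\frac{v^2}{2\theta}\Big(\frac{(\varphi-\theta)^2}\varphi+2\eta-\varphi'\Big).
\]
The last bracket vanishes where \eqref{e:ode} holds, and is non-negative where $\varphi$ is constant. This proves \eqref{e:AU} and \eqref{e:APsi}.

Finally, changing variables to $y=\varphi_r(x)$ and using $\eta_r\ge\eta_0$,
\[
\int_0^L|U_r'|\le\int_{\theta/2}^{3\theta/2}\frac{|\theta-2\eta_r-y|\,y\,dy}{\theta\big((y-\theta)^2+2\eta_ry\big)}\le C\ln\frac1{\eta_r}\le C\ln L .
\]
The bound on $\R$ follows because $U_r'>0$ on $(-\infty,0]$ and $U_r'\le0$ on $[L,\infty)$.
\end{proof}

\begin{lem}\label{l:entropy}
If two laws of a pair $(\omega,V)$, with $V\in\{0,1\}^N$, are within $\delta$ in TV, then their values of $H(V\mid\omega)$ differ by at most $(1+\delta N)\ln2$.
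\end{lem}

\begin{proof}
Write each law as $(1-\delta)$ times a common law plus $\delta$ times another law. Revealing which component was used lowers $H(V\mid\omega)$ by an amount in $[0,\ln2]$. The second component contributes an amount in $[0,\delta N\ln2]$.
\end{proof}

\begin{lem}\label{l:kltv}
For distributions $p,q$ on a finite set, $\KL(p\|q)\le\TV(p,q)\big(1+\max_v\ln(1/q(v))\big)$.
\end{lem}

\begin{proof}
Drop the terms with $p\le q$. For the others,
\[
p\ln\frac pq=(p-q)\ln\frac pq+q\ln\frac pq\le(p-q)\Big(\ln\frac1q+1\Big).\qedhere
\]
\end{proof}

\end{document}
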